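# Correcting Expectation Propagation: Exact Asymptotics of the Marginal Likelihood in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the marginal likelihood of Bayesian generalized linear models whose dimension is proportional to the sample size. We show that the estimate given by expectation propagation (EP) is off by a factor that need not tend to one, and we determine this factor. It is an explicit function of the EP output, computable in quadratic time, and the corrected estimate has polynomially small relative error. The result covers every convex Lipschitz loss, arbitrary labels, and all even feature distributions that satisfy a Poincaré inequality at the natural scale. It also settles the status of the pairwise correction of Opper, Paquet and Winther in this regime: that correction can miss a constant factor.

## 1. Introduction

Given two Bayesian models for the same $n$ observations, the standard way to compare them is the ratio of their marginal likelihoods. To get this ratio right, one needs each marginal likelihood $Z$ up to a factor $1+o(1)$, although $\log Z$ is typically of order $n$.

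Several closed form approximations of $Z$ come with guarantees. In fixed dimension $p$, Laplace's method has the required accuracy. Katsevich and Katsevich [15] extended it, with correction terms, up to the concentration threshold, which still requires $p\ll n$. When $p$ is proportional to $n$, the available formulas come from statistical physics. Barbier et al. [3] computed the limit of $n^{-1}\log Z$ for well specified models with independent design entries. For a Gaussian likelihood and a spherical prior, Qiu and Sen [21] proved a Thouless–Anderson–Palmer (TAP) formula with error $o(n)$, and Liu and Yu [17] brought the error below the fluctuation scale of $\log Z$. For generalized linear models with Gaussian design, Sáenz and Sur [22] described the marginals of the posterior.

Another approach is expectation propagation [18, 20], whose estimate $Z_{\rm EP}$ is remarkably accurate in experiments [16]. The guarantees of Dehaene and Barthelmé [8, 9] for EP concern fixed dimension. Opper, Paquet and Winther [19] expanded $\log(Z/Z_{\rm EP})$ formally in the cumulants that EP discards, and proposed to keep the terms that involve pairs of observations. Their expansion has no remainder bound. This leaves open what $Z/Z_{\rm EP}$ is in high dimensions, and whether the pairwise correction captures it.

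In this paper we answer both questions for $p\asymp n$. We give a formula for $Z/Z_{\rm EP}$ that is exact up to a factor $1+o(1)$. It contains an infinite series, of which the pairwise correction sees only part of the first term. We assume neither independent coordinates, nor a well specified model, nor a weak likelihood. We know of no earlier closed formula of this accuracy for logistic regression in this regime, even with Gaussian features.

The proof compares $Z$ and $Z_{\rm EP}$ along Eldan's stochastic localization [11]. Driving this process by a TAP approximation is an idea from the sampling of spin glasses [7, 10, 14]. The comparison leads to kernel matrices of the features. We control them by the "double concentration" argument of Cohen-Steiner and De Vitis [5], who apply concentration first to the derivatives of a kernel and then to the kernel itself, and so approximate its matrix by row constant and column constant matrices. Their kernel is fixed, whereas ours depends on the whole sample. We remove this dependence by a leave-one-out argument, as in [12], sharpened by a shift of the localization path.

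The results are stated in the next section and proved in the following ones. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $|\cdot|_\infty$ for the largest absolute entry. Products of vectors are entrywise, and $\circ$ is the entrywise product of matrices. The diagonal matrix with diagonal $u$ is $[u]$. The diagonal of a matrix $G$ is $\operatorname{dg}G$, and $G^\circ=G-[\operatorname{dg}G]$. Constants in $O()$, $\Omega()$ and $\asymp$ depend only on the parameter $\kappa$ below. Errors in vectors and matrices are measured in $|\cdot|$.

## 2. Expectation propagation in high dimensions

Let $(x_i,y_i)_{i\le n}$ be independent copies of a pair $(x,y)$ with $x\in\mathbb R^p$. Let $V_i=\ell(y_i,\cdot)$ be the negative log-likelihood of the $i$th observation. With the prior $\theta\sim N(0,I_p)$ and $z_i=\langle x_i,\theta\rangle$,
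$$Z=\mathbb E_\theta\prod_i e^{-V_i(z_i)} .$$
We fix an arbitrary $\kappa\ge1$ and make two assumptions.

* The functions $\ell(y,\cdot)$ are convex and $\kappa$-Lipschitz.
* We have $p\le\kappa n$ and $\mathbb E|x|^2\ge1/\kappa$. The law of $x$ is even and satisfies the Poincaré inequality $\operatorname{Var}f(x)\le\frac\kappa n\mathbb E|\nabla f(x)|^2$.

The first covers the logistic, hinge, Huber and quantile losses, but not the probit loss. The second holds when $\sqrt n\,x$ is a centered Gaussian whose covariance has bounded norm and trace of order $n$. By the recent proof of the KLS conjecture [4], it holds for every even log-concave law with such a covariance. The law of $y$ given $x$ is arbitrary.

EP replaces each factor $e^{-V_i(z)}$ by $e^{\nu_iz-\lambda_iz^2/2}$, which turns the posterior into a Gaussian $N(m,C)$. Let $\mu_i$ and $v_i$ be the mean and variance of $z_i$ under this Gaussian, and put $a_i=\mu_i/v_i-\nu_i$ and $b_i=1/v_i-\lambda_i$. The parameters form a *fixed point* if, for every $i$, we have $b_i>0$ and the tilted law
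$$q_i(dz)\propto e^{-V_i(z)+a_iz-b_iz^2/2}\,dz$$
also has mean $\mu_i$ and variance $v_i$. The EP estimate is then
$$Z_{\rm EP}=\mathbb E_\theta\Big[\prod_ie^{\nu_iz_i-\lambda_iz_i^2/2}\Big]\prod_i\frac{\int e^{-V_i(z)+a_iz-b_iz^2/2}\,dz}{\int e^{(a_i+\nu_i)z-(b_i+\lambda_i)z^2/2}\,dz}.\tag{1}$$
With high probability there is exactly one fixed point (Lemma 1). Our results concern this point, however it is computed.

### 2.1 Main result

Let $c_i$ and $e_i$ be the third and fourth cumulants of $q_i$. Put $J_{ij}=x_i^\top Cx_j/(v_iv_j)$ for $i\ne j$, and $J_{ii}=0$. Define
$$\Theta=\sum_{i,j}c_ic_jJ_{ij}^3,\qquad \gamma=\frac1{n^2}\sum_{i,j}J_{ij}^2,\qquad \xi=\frac\gamma2\Big(\sum_ie_i+\sum_{i,j}c_iJ_{ij}c_j\Big).$$

**Theorem 1.** *There is an absolute constant $\epsilon_0>0$ such that, with probability $1-O(n^{-\epsilon_0})$, we have $1-\xi=\Omega(1)$ and*
$$Z=\big(1+O(n^{-\epsilon_0})\big)\,Z_{\rm EP}\,\frac{\exp(\Theta/12-\xi/2)}{\sqrt{1-\xi}} .$$

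Given the EP covariance of the $z_i$ and the cumulants, the correction takes $O(n^2)$ operations. We have not tried to optimize $\epsilon_0$. The number $1-\xi$ is approximately an eigenvalue of the linearized EP equations. A related link between loops and linearized equations is known for belief propagation [23].

### 2.2 The pairwise correction

Let $c_i^{(r)}$ be the $r$th cumulant of $q_i$. For a fixed order $r_0\ge4$, the approximation of $\log(Z/Z_{\rm EP})$ proposed in [19] is
$$\Gamma_{\rm pair}=\frac12\sum_{r=3}^{r_0}\frac1{r!}\sum_{i,j}c_i^{(r)}c_j^{(r)}J_{ij}^r .$$

**Corollary 1.** *In probability,*
$$\log\frac Z{Z_{\rm EP}}-\Gamma_{\rm pair}=-\frac{\xi+\log(1-\xi)}2-\frac1{16}\Big(\gamma\sum_ie_i\Big)^2+o(1).$$
*If $V_i(z)=|z|$ for all $i$, then both $\log(Z/Z_{\rm EP})$ and $\log(Z/Z_{\rm EP})-\Gamma_{\rm pair}$ exceed a positive constant with probability tending to one.*

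Thus neither EP nor its pairwise correction has vanishing relative error in general, whatever fixed number of cumulants is kept.

## 3. Proof of Theorem 1

The plan is as follows. As a function of the prior precision and of an external field, $Z$ solves a heat equation. The EP estimate solves it up to an explicit residual. We show that the correction cancels this residual at typical points, and we conclude with two applications of Itô's formula.

Let $X$ be the matrix with rows $x_i$. Let $\mathcal X$ be the event that $\|X\|=O(1)$ and $|x_i|\asymp1$ for all $i$. We use Theorem 1 and Remark 2 of [1], in the following form. Suppose that $n\asymp p$ independent vectors in $\mathbb R^p$ have uniformly subexponential marginals, and that all their norms are $O(\sqrt p)$ with probability $1-e^{-\sqrt p}$. Then their matrix has norm $O(\sqrt n)$ with probability $1-2e^{-\Omega(\sqrt n)}$.

Our assumptions force $p\asymp n$. The Poincaré inequality gives the other hypotheses for the vectors $\sqrt n\,x_i$, as well as the concentration of $|x_i|$. So $\mathcal X$ fails with probability $e^{-\Omega(\sqrt n)}$. We work on $\mathcal X$ throughout.

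### 3.1 The fixed point equations

Take $a\in\mathbb R^n$ and $b\in(0,\infty)^n$ as unknowns. Let $\mu_i$ and $v_i$ be the mean and variance of $q_i$, and put $g=a-b\mu$ and $\lambda=1/v-b$. Integration by parts gives $g_i=\mathbb E_{q_i}V_i'$ and $\lambda_iv_i=\operatorname{Cov}_{q_i}(z,V_i')$. Hence $|g_i|\le\kappa$ and $0\le\lambda_i\le\kappa/\sqrt{v_i}$.

For $h\in\mathbb R^p$ and a matrix $I\preceq P\preceq O(1)I$, consider the system
$$\mu=Xm,\quad v=\operatorname{dg}(XCX^\top),\qquad\text{where}\quad m=h-X^\top g,\quad C=(P+X^\top[\lambda]X)^{-1}.\tag{2}$$
For $P=I$, these are the EP equations for the prior $N(h,I)$.

At a solution, $1/v_i=O(1+|\lambda|_\infty)$. Together with $\lambda_i\le\kappa/\sqrt{v_i}$, this gives $|\lambda|_\infty=O(1)$. Let $C_{-i}$ be $C$ with $\lambda_i$ replaced by $0$. Then $1/b_i=x_i^\top C_{-i}x_i$. So $v_i$, $b_i$ and the eigenvalues of $C$ are all of order one, uniformly in $h$. As $q_i$ is log-concave, each of its cumulants of order at least two is $O(1)$.

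Introduce the differential forms
$$\beta=da-\mu\,db,\qquad \psi_r=c^{(r+1)}\beta-\tfrac12c^{(r+2)}db .$$
Up to a constant, the variation of $\log q_i$ is $\beta_i(z-\mu_i)-\frac12db_i(z-\mu_i)^2$. Therefore
$$\begin{gathered}d\mu=v\beta-\tfrac12c\,db,\qquad dg=\beta-b\,d\mu,\qquad d\lambda=-\psi_2/v^2,\\ dv=\psi_2-v^2db,\qquad dc=\psi_3-3vc\,db,\qquad de=\psi_4-(4ve+3c^2)\,db.\end{gathered}\tag{3}$$

**Lemma 1.** *System (2) has a unique solution, which is smooth in $(h,P)$. At this solution, every variation $(\beta,db)$ satisfies $|\beta|+|db|=O(|\varepsilon_1|+|\varepsilon_2|)$, where*
$$\varepsilon_1=d\mu+XX^\top dg,\qquad \varepsilon_2=dv+(XCX^\top)^{\circ2}d\lambda .$$

*Proof.* We use the following inequality [6, 13]. For a density $e^{-\mathcal U}$ on $\mathbb R$ with $\mathcal U''\ge b$,
$$\operatorname{Var}f\le(\mathbb Ef')^2/b+\operatorname{Var}(f')/(2b).\tag{4}$$
To see this for smooth $\mathcal U$, note that $\operatorname{Var}f$ is the supremum of $2\mathbb E[f'u]-\mathbb E(\mathcal U'u-u')^2$ over test functions $u$. The last expectation equals $\mathbb E[u'^2+\mathcal U''u^2]$, which is at least $b(\mathbb Eu)^2+2b\operatorname{Var}u$. Nonsmooth $\mathcal U$ follow by approximation.

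Fix an index and drop it from the notation. Let $f$ be the variation of $\log q$, and put
$$f_0=b\,d\mu\,(z-\mu)+\frac{b\,dv}{2v}(z-\mu)^2,\qquad s=b\,d\mu^2+\frac b{2v}dv^2 .$$
Then $\operatorname{Cov}(f,f_0)=s$, and $\operatorname{Var}f_0\le s$ by (4). So $\operatorname{Var}f\ge s$. Since $\operatorname{Var}f=\beta\,d\mu-\frac12db\,dv$, this reads
$$dg\,d\mu+\tfrac12d\lambda\,dv+\frac\lambda{2v}dv^2\ge0.\tag{5}$$
Let $\Delta=C^{1/2}X^\top[d\lambda]XC^{1/2}$. By Cauchy–Schwarz,
$$\sum_i\frac{\lambda_i}{v_i}(dv-\varepsilon_2)_i^2\le\sum_i\lambda_i|\Delta C^{1/2}x_i|^2=\operatorname{tr}\big(\Delta^2(I-C^{1/2}PC^{1/2})\big)\le(1-\Omega(1))|\Delta|^2 .$$
Put $t=|\beta|+|db|$ and $\varepsilon=|\varepsilon_1|+|\varepsilon_2|$. Summing (5) over the indices gives $|X^\top dg|^2+|\Delta|^2=O(t\varepsilon+\varepsilon^2)$.

The density of $q_i$ is bounded, so the covariance of $(z-\mu_i,(z-\mu_i)^2)$ is bounded below. Thus $t=O(|d\mu|+|dv|)=O(|X^\top dg|+|\Delta|+\varepsilon)$. The two bounds give $t=O(\varepsilon)$.

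In particular, every solution is nondegenerate. Replace each $V_i$ by $sV_i$, with $0\le s\le1$. The solutions stay in a compact set, so their number is constant in $s$ by the implicit function theorem. At $s=0$ it is one. ∎

We will often use the resolvent identity in the following form. If $C_1$ and $C_2$ are built as in (2) from the same $P$ and nonnegative weights $\lambda^1$ and $\lambda^2$, then
$$|(C_1-C_2)z|=O\Big(|\lambda^1-\lambda^2|\max_{j:\lambda_j^1\ne\lambda_j^2}|x_j^\top C_2z|\Big).\tag{6}$$

Consider the solution for $(h,I)$, an index $k$, and a bounded number $g_0$. The *reference solution* is the solution of (2) without observation $k$, for $(h-g_0x_k,I)$. We mark its quantities by primes.

**Lemma 2.** *The vector $m$, and the restrictions of $v,\lambda,c,e$ to the indices $j\neq k$, differ from their reference values by $O(|g_k-g_0|+\max_{j\ne k}|x_j^\top C'x_k|)$.*

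*Proof.* The restriction of the full solution solves the system without observation $k$ for $(h-g_kx_k,\ I+\lambda_kx_kx_k^\top)$. Join the two parameter pairs by a segment, with solutions indexed by $s\in[0,1]$. Along it,
$$|\varepsilon_1|=O(|g_k-g_0|),\qquad|\varepsilon_2|=O\big(\max_{j\ne k}|x_j^\top C_sx_k|\big).$$
Lemma 1 first gives $|\lambda_s-\lambda'|=O(1)$. The rank one term in $P$ only multiplies $C_sx_k$ by a scalar in $(0,1]$. So (6) gives $|\varepsilon_2|=O(\max_{j\ne k}|x_j^\top C'x_k|)$. Apply Lemma 1 again. ∎

### 3.2 A heat equation

For $\tau\ge1$, let
$$\Lambda(\tau,h)=\log\int e^{\langle h,\theta\rangle-\tau|\theta|^2/2}\prod_ie^{-V_i(z_i)}\frac{d\theta}{(2\pi)^{p/2}},$$
and let $\Lambda_{\rm EP}(\tau,h)$ be its EP estimate. Now $\tau m=h-X^\top g$ and $C^{-1}=\tau I+X^\top[\lambda]X$.

Rescaling $\theta$ reduces any $\tau$ to $\tau=1$, with losses $V_i(\cdot/\sqrt\tau)$. These are still $\kappa$-Lipschitz, and $\Theta$ and $\xi$ are unchanged. We therefore state our estimates at $\tau=1$.

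Let $F$ be the matrix with rows $f_i=Cx_i/v_i$, and set
$$\begin{gathered}W=FF^\top,\qquad w=\operatorname{dg}W,\qquad S=J\circ J,\qquad Y=J\circ W,\\ N=[c]J[c],\qquad M=[e]+N,\qquad \widetilde W=[c]W[c],\qquad H=[c^2w].\end{gathered}$$
All these matrices, and $J$, have operator norm $O(1)$. Note that $2\xi=\gamma\,\mathbf 1^\top M\mathbf 1=O(1)$.

Differentiating the definitions of $m$ and $C$, and using (3), gives
$$dm=C(dh-m\,d\tau)-\tfrac12F^\top(c\,db),\qquad dC=F^\top[\psi_2]F-C^2d\tau .$$
We have $\langle f_i,x_i\rangle=1$, and $\langle f_i,x_j\rangle=v_jJ_{ij}$ for $j\ne i$. With $\rho=F(dh-m\,d\tau)$, it follows that
$$\begin{gathered}\beta=\rho-\tfrac12J(c\,db),\qquad db=w\,d\tau-S\psi_2,\qquad dF=[v\,db]F+J[\psi_2]F-FC\,d\tau,\\ dJ=(J[\psi_2]J)^\circ+[v\,db]J+J[v\,db]-W^\circ d\tau .\end{gathered}\tag{7}$$

For $P=I$, the two errors in Lemma 1 are
$$\varepsilon_1=(I+XX^\top[\lambda])[v]\big(\beta+\tfrac12J(c\,db)\big),\qquad\varepsilon_2=-v^2(db+S\psi_2).$$
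Taking $\beta=-\frac12J(c\,db)$, so that $\psi_2=-\frac12M\,db$, we obtain
$$\|(I-\tfrac12SM)^{-1}\|=O(1).\tag{8}$$
Put $\widetilde S=(I-\frac12SM)^{-1}S$. When $d\tau=0$, equations (7) give $db=-\widetilde S(c\rho)$.

By moment matching, the expression (1) is stationary in $(\nu,\lambda,a,b)$ at a fixed point. Hence $\nabla\Lambda_{\rm EP}=m$ and $\partial_\tau\Lambda_{\rm EP}=-\frac12(|m|^2+\operatorname{tr}C)$, where $\nabla$ acts on $h$. The formula for $dm$ gives $\nabla^2\Lambda_{\rm EP}=C+\frac12F^\top[c]\widetilde S[c]F$. On the other hand, $\partial_\tau\Lambda+\frac12\operatorname{tr}\nabla^2\Lambda+\frac12|\nabla\Lambda|^2=0$. So $D=\Lambda-\Lambda_{\rm EP}$ satisfies
$$\mathcal LD+\tfrac12|\nabla D|^2=-\mathcal R,\qquad\text{where}\quad\mathcal L=\partial_\tau+m\cdot\nabla+\tfrac12\operatorname{tr}\nabla^2,\quad \mathcal R=\tfrac14\operatorname{tr}(\widetilde S\widetilde W).\tag{9}$$

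### 3.3 Regular points

Put $\delta=n^{-1/2}$ and $\Sigma=\mathbb Exx^\top$, so that $\|\Sigma\|=O(\delta^2)$. Given a parameter $L\ge\log n$, we write $u\prec t$, or $u=O_\prec(t)$, if $|u|=O(L^{C_0}t)$ for an absolute constant $C_0$. For a multilinear map $T$ with values in a Euclidean space, $T_{ab}$ denotes its contraction with $\Sigma$ in slots $a$ and $b$.

The next lemma is the polynomial case of double concentration. See [2] for general inequalities of this kind.

**Lemma 3.** *For fixed $T$, each of the following holds with probability at least $1-e^{-L}$:*
$$T(x)\prec\delta|T|,\qquad T(x,x)-T_{12}\prec\delta^2|T|,\qquad T(x,x,x)-\sum_{a<b}T_{ab}(x)\prec\delta^3|T|,$$
$$T(x,x,x,x)-\mathbb ET(x,x,x,x)\prec\delta^4|T|+\delta^2\max_{a<b}|T_{ab}| .$$
*The same bounds hold in root mean square without the powers of $L$.*

*Proof.* The Poincaré inequality implies $\|f-\mathbb Ef\|_q=O(q\delta)\|\nabla f\|_q$ for $q\ge2$. Applying this to $|f|$ extends it to centered vector valued $f$. Each of the four expressions is centered, since $x$ is even. Its gradient is constant or is a sum of expressions of the preceding types. Induct on the degree, then apply Markov's inequality with $q=L$. ∎

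Let $\eta\in\{\delta,1\}$. In Section 4 we apply Lemma 3 to a fixed list of $O(n)$ multilinear maps, each a function of the reference solution and of the observations other than $k$. Call a point $(\tau,h)$ *$(L,\eta)$-regular* if the following holds after rescaling. For every $k$ there is a $g_0$ with $|g_0-g_k|\le\kappa\eta$ such that $x_k$ satisfies the bounds of Lemma 3 for that list.

Fix a small absolute constant $\epsilon>0$. We use
$$(L,\eta)=(\log^2n,\,1)\ \text{ if }\tau\le1+n^{-\epsilon},\qquad (L,\eta)=(n^{2\epsilon},\,\delta)\ \text{ otherwise}.$$

**Lemma 4.** *Let $dh_\tau=\mathsf b(\tau,h_\tau)\,d\tau+dB_\tau$ and $h_1=0$, where $B$ is a Brownian motion and $\mathsf b$ is $\nabla\Lambda$ or $\nabla\Lambda_{\rm EP}$. Uniformly in $\tau\le n^4$, the probability that $\mathcal X$ holds and $(\tau,h_\tau)$ is not regular is $e^{-\Omega(\log^2n)}$.*

*Proof.* Let $\mathsf b^k$ and $h^k$ be the drift and the process of the model without observation $k$. Both $\mathsf b$ and $\mathsf b^k$ are $O(1/\tau)$-Lipschitz in $h$, and $|\mathsf b-\mathsf b^k|=O(\tau^{-1/2})$. For EP, this follows from Lemmas 1 and 2 by rescaling. For the exact posterior, it follows from its Poincaré constant $1/\tau$, upon interpolating between $0$ and $V_k$.

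If $\eta=1$, take $g_0=0$. Otherwise, let $g_0$ range over a $\delta$-net of $[-\kappa,\kappa]$. Let $\vartheta(s)$ vanish up to time $\max(1,\tau-1)$ and then rise linearly to $\vartheta(\tau)=1$. The process $h_s-\vartheta(s)g_0x_k$ solves the equation of $h^k$ with an extra drift. The integral of the squared extra drift is at most $\mathcal I$, where $\mathcal I=O(\log n)$ if $\eta=1$ and $\mathcal I=O(n^\epsilon)$ otherwise. By Girsanov's theorem and Cauchy–Schwarz, conditionally on the data,
$$\Pr(h_\tau-g_0x_k\in\mathcal A)\le e^{\mathcal I/2}\Pr(h^k_\tau\in\mathcal A)^{1/2}\qquad\text{for every }\mathcal A .$$

Let $\mathcal A$ be the set of fields at which $x_k$ violates one of the required bounds for the reference solution. Since $x_k$ is independent of $h^k$ and the other observations, Lemma 3 bounds the average of $\Pr(h_\tau^k\in\mathcal A)$ by $O(ne^{-L})$. Conclude by Jensen's inequality and a union bound over $k$ and $g_0$. ∎

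The next two propositions are proved in Sections 4 and 5. Put $\bar S=\gamma\mathbf 1\mathbf 1^\top$, and define
$$A=J^{\circ3}c,\qquad B=\operatorname{dg}(J[c]S[c]J),\qquad K_{lk}=\sum_{i,j}c_ic_jJ_{ij}J_{il}J_{jl}J_{ik}J_{jk}.$$

**Proposition 1.** *At a regular point, the following hold.*

**(a)** *The entries of $J$ and $W^\circ$ are $O_\prec(\delta)$, and $|Jc|_\infty\prec1$.*

**(b)** *We have $\gamma\asymp1/n$ and $\|S-\bar S\|+\|Y-\bar Y\|\prec\sqrt\delta$, where $\bar Y=\hat\gamma\mathbf 1\mathbf 1^\top+\gamma(vw)\mathbf 1^\top+\gamma\mathbf 1(vw)^\top$ for some $\hat\gamma=O(1/n)$.*

**(c)** *For $Q\in\{S,Y\}$ and $|u|_\infty=O(1)$,*
$$\operatorname{tr}(S[e]Q[u])=3\operatorname{tr}(\bar S[e]\bar Q[u])+O_\prec(\sqrt\delta).$$

**(d)** *For $Q\in\{S,Y\}$, $E\in\{[e],H,N\}$ and $G\in\{J,W^\circ\}$,*
$$\operatorname{tr}(SEQ[c]G[c])=\operatorname{tr}(\bar SE\bar Q[c]G[c])+O_\prec(\eta+\sqrt\delta).$$

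**(e)** *The quantities $|A|$, $|B|$, $|K|$ and $\operatorname{tr}(K\widetilde W^\circ)$ are all $O_\prec(\eta)$.*

The vector $\mathbf 1$ is an eigenvector of $I-\frac12\bar SM$ with eigenvalue $1-\xi$. So (8) and (b) give $|1-\xi|\ge c_0$ at regular points, for a constant $c_0\in(0,1)$.

Let $\Phi$ be any fixed smooth function on $\mathbb R$ such that $\Phi(0)=0$ and $\Phi'(s)=s/(2(1-s))$ whenever $|1-s|\ge c_0$. For $s\le1-c_0$, this means $\Phi(s)=-\frac12(s+\log(1-s))$. Put $\Gamma=\Theta/12+\Phi(\xi)$.

**Proposition 2.** *At a regular point, $|\mathcal R+\mathcal L\Gamma|+|\nabla\Gamma|^2\prec(\eta+\sqrt\delta)/\tau$.*

### 3.4 Comparison along the flow

Write $\mathcal R_1=\mathcal R+\mathcal L\Gamma$. The two processes of Lemma 4 have space-time generators $\mathcal L$ and $\mathcal L+\nabla D\cdot\nabla$. By (9),
$$\mathcal L(D-\Gamma)\le-\mathcal R_1,\qquad(\mathcal L+\nabla D\cdot\nabla)(D-\Gamma)\ge-\mathcal R_1-\tfrac12|\nabla\Gamma|^2 .\tag{10}$$
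The gradient of $D$ is bounded, since the losses are Lipschitz. By (3), (7) and (8), $\mathcal R_1$ and $\nabla\Gamma$ are bounded by a power of $n$ at every point, regular or not.

We claim that $|D|+|\Gamma|=O(1/n)$ at time $\tau=n^4$, uniformly in $h$. The rescaled losses are then $O(n^{-2})$-Lipschitz. Interpolating them to zero at fixed $(a,b)$ shows that $c_i,e_i=O(n^{-2})$, which bounds $\Gamma$.

For $D$, replace $V_i$ by $sV_i$ and re-solve the EP equations. We have $D=0$ at $s=0$. By stationarity, $\partial_sD$ is the sum over $i$ of the differences between the means of $V_i$ under $q_i$ and under the exact posterior. Under both laws, $z_i$ has variance $O(1)$ and mean $\langle x_i,h\rangle+O(1)$. Each difference is therefore $O(n^{-2})$, which proves the claim.

Itô's formula and (10) now give
$$|D-\Gamma|(1,0)\le O(1/n)+\sum_{\mathsf b}\int_1^{n^4}\mathbb E\big[(|\mathcal R_1|+|\nabla\Gamma|^2)(\tau,h_\tau)\,\big|\,\text{data}\big]\,d\tau .$$
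By Lemma 4 and Proposition 2, the expectation of the right side on $\mathcal X$ is
$$O\big(n^{-\epsilon}\log^{2C_0}n+n^{2C_0\epsilon-1/4}\log n\big).$$
For $\epsilon$ small enough, Markov's inequality gives $D(1,0)=\Gamma(1,0)+O(n^{-\epsilon_0})$ with probability $1-O(n^{-\epsilon_0})$.

It remains to exclude $\xi\ge1+c_0$. There are two admissible functions $\Phi$ that differ by $1$ on $[1+c_0,\infty)$. The estimate just proved holds for both, so this event has probability $O(n^{-\epsilon_0})$. By Lemma 4, the point $(1,0)$ is regular with overwhelming probability. Hence $\xi\le1-c_0$ with the required probability, and the theorem follows. ∎

## 4. Proof of Proposition 1

Fix $k$ and its reference solution. Reference vectors and matrices are extended by zero at index $k$. Means are taken over $x_k$, with the reference solution and all scalar coefficients frozen.

### 4.1 Comparison with the reference solution

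For $\Pi\in\{I,n\Sigma\}$ let $W^\Pi=F\Pi F^\top$, and write $U=W^{n\Sigma}$. Put
$$\phi=F'x_k,\qquad\phi^\Pi=F'\Pi C'x_k .$$
A *linear term* is a combination of these three vectors with $O(1)$ coefficients. It has norm $O(1)$ and, by Lemma 3, entries $O_\prec(\delta)$.

By Lemma 2, the vectors $v,\lambda,c,e$ are within $O_\prec(\eta)$ of their reference values away from index $k$. Thus $|C_{-k}-C'|\prec\eta$. By (6), we also have $|(C_{-k}-C')z|\prec\eta\delta$ for $z=x_k$ and for $z=\Pi C'x_k$.

With $\sigma_k=1/b_k-v_k$, the Sherman–Morrison formula reads
$$f_k=b_kC_{-k}x_k,\qquad C=C_{-k}-\sigma_kf_kf_k^\top,\qquad f_j=C_{-k}x_j/v_j-\sigma_kJ_{jk}f_k\quad(j\ne k).\tag{11}$$
Hence $|F-F'|+|C-C'|\prec1$, and the $k$th columns satisfy
$$J_{\cdot k}=b_k\phi+O_\prec(\eta\delta),\qquad (W^\Pi)^\circ_{\cdot k}=b_k\phi^\Pi-\sigma_kb_kW^\Pi_{kk}\,\phi+O_\prec(\eta\delta).\tag{12}$$
This holds for every $k$, so the off-diagonal entries of $J$, $W$ and $U$ are $O_\prec(\delta)$. Also $(Jc)_k=b_k\langle c',\phi\rangle+O_\prec(\eta)\prec1$ by Lemma 3. This proves (a).

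For $i\ne k$, we have $f_i=C_{-i}x_i/(x_i^\top C_{-i}x_i)$. So (6) and (a) give $|f_i-f_i'|\prec\delta$, and the off-diagonal entries of $J'$ and $W'$ are also $O_\prec(\delta)$.

Let $G\in\{J,W^\circ\}$. By (11) and (12), outside row and column $k$,
$$G-G'=\big(\text{a sum of }O(1)\text{ outer products of linear terms}\big)+O_\prec(\eta).\tag{13}$$
Since $(\varphi\tilde\varphi^\top)\circ G=[\varphi]G[\tilde\varphi]$, it follows for $Q\in\{S,Y\}$ that
$$|Q|\prec1,\qquad|Q-Q'|\prec\delta,\qquad\text{and}\quad\|Q-Q'\|\prec\eta\delta\ \text{ outside row and column }k.\tag{14}$$

We apply Lemma 3 to polynomials $\sum t_{ijl}\varphi_i^1\varphi_j^2\varphi_l^3$, and to their analogues of other degrees. Here $\varphi^a=R_ax_k$ with $\|R_a\|=O(1)$. Such a polynomial has $|T|=O(|t|)$. Its contraction $T_{12}$ has norm $O(\delta^2|\sum_{ij}t_{ij\cdot}\Xi_{ij}|)$, where $\Xi=nR_1\Sigma R_2^\top$ has operator norm $O(1)$.

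For example, take $t_{jjj}=c_j'$ and all other entries zero. Then $\sum_jc_j'\varphi_j^1\varphi_j^2\varphi_j^3$ and its contractions $T_{ab}(x_k)$ are $O_\prec(\delta^2)$. By (12),
$$\sum_jc_jG^1_{jk}G^2_{jk}G^3_{jk}\prec\delta^2\qquad\text{for }G^1,G^2,G^3\in\{J,W^\circ,U^\circ\}.\tag{15}$$
In particular, $|A|\prec\delta$.

### 4.2 Row and column constant approximations

Put $\bar b=1/\operatorname{tr}(\Sigma C)$ and $\bar w^\Pi=\bar b^2\operatorname{tr}(\Sigma C\Pi C)$. The quadratic case of Lemma 3 and (11) give
$$b_k=\bar b+O_\prec(\delta),\qquad W^\Pi_{kk}=\bar w^\Pi+O_\prec(\delta)$$
for every $k$. Define
$$\gamma_0=\bar b^4\operatorname{tr}\big((\Sigma C)^2\big),\qquad \pi=\bar b^2\operatorname{dg}(FC\Sigma F^\top)-(\gamma_0\bar w^I/\bar b)\mathbf 1,$$
$$S_0=\gamma_0\mathbf 1\mathbf 1^\top,\qquad Y_0=\pi\mathbf 1^\top+\gamma_0\mathbf 1(vw)^\top .$$
We have $\bar b^2/p\le\gamma_0=O(1/n)$ and $|\pi|_\infty=O(1/n)$. By (12),
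$$S_{\cdot k}=\bar b^2\phi^2+O_\prec(\delta^2),\qquad Y_{\cdot k}=\bar b^2\phi\phi^I+(\bar b^2v_kw_k-\bar b\bar w^I)\phi^2+O_\prec(\delta^2).$$
Now $\mathbb E\phi^2=\operatorname{dg}(U')/n$ and $\mathbb E\phi\phi^I=\operatorname{dg}(F'C'\Sigma F'^\top)$. So the means of the two main terms are the $k$th columns of $S_0$ and $Y_0$, up to $O_\prec(\delta^2)$. We can therefore write
$$(Q-Q_0)_{\cdot k}=\chi_Q+O_\prec(\delta^2),\qquad\chi_Q=\phi\varphi-\mathbb E\phi\varphi,\tag{16}$$
where $\varphi$ is a linear term. Note that $|\chi_Q|_\infty\prec\delta^2$ and $|\chi_Q|\prec\delta$.

For a matrix $R'$ built from the reference solution, Lemma 3 gives $|R'\chi_Q|\prec\delta^2|R'|$. Hence $|R(Q-Q_0)_{\cdot k}|\prec\delta^2$ whenever $|R|\prec1$ and $|R-R'|\prec\delta$.

This applies to $R=Q$, to $R=\delta\mathbf 1^\top$, and to $R=\sqrt n\operatorname{dg}(FC\Sigma F^\top)^\top$. The matrix $Q_0^\top$ is a sum of products of bounded column vectors with the last two. Summing over $k$ gives $|(Q-Q_0)^\top(Q-Q_0)|\prec\delta$, so $\|Q-Q_0\|\prec\sqrt\delta$.

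It follows that $\gamma-\gamma_0\prec\sqrt\delta/n$. As $Y$ is symmetric, $\|Y_0-Y_0^\top\|\prec\sqrt\delta$. This says that $\pi-\gamma_0vw$ is within $O_\prec(\delta^{3/2})$ of a constant vector $\hat\gamma\mathbf 1$. So $Q_0-\bar Q$ has bounded rank and norm $O_\prec(\sqrt\delta)$, which proves (b).

### 4.3 Fourth moments

Let $\mathcal K$ be the fourth cumulant tensor of $x$. For a vector $u$ and a tensor $T$ of order three,
$$\langle\mathcal K,u\otimes T\rangle=\mathbb E\Big[\langle u,x\rangle\Big(T(x,x,x)-\sum_{a<b}T_{ab}(x)\Big)\Big]=O(\delta^4|u||T|)$$
by Lemma 3. Thus $|\mathcal K|=O(\delta^3)$, and the map $f\mapsto\mathcal K(f,f,f,\cdot)$ is $O(\delta^4)$-Lipschitz on bounded sets.

Since $|\Sigma|=O(\delta)$, Lemma 3 gives $\mathcal K(C'x_k,C'x_k,C'x_k,\cdot)\prec\delta^5$. As $f_k=b_kC'x_k+O_\prec(\delta)$, we get $\mathcal K(f_k,f_k,f_k,\cdot)\prec\delta^5$. This holds for every index. Since $|f_j-f_j'|\prec\delta$, it also holds with any $f_j'$ in place of $f_k$.

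By (12), $\sum_je_jS_{jk}Q_{jk}=\bar b^2\sum_je_j'\phi_j^3\varphi_j+O_\prec(\delta^3)$, with $\varphi$ as in (16). This quartic has $|T|=O(\sqrt n)$ and $|T_{ab}|=O(\delta)$, so it is within $O_\prec(\delta^3)$ of its mean. The bound on $\mathcal K$ gives
$$\mathbb E\phi_j^3\varphi_j=3\,\mathbb E\phi_j^2\;\mathbb E\phi_j\varphi_j+O_\prec(\delta^5).$$
Hence $\sum_je_jS_{jk}Q_{jk}=3\sum_je_j(S_0)_{jk}(Q_0)_{jk}+O_\prec(\delta^3)$. Multiplying by $u_k$ and summing over $k$ proves (c).

### 4.4 The remaining traces

Let $\varphi$ now be the linear term that approximates $G_{\cdot k}$ in (12). By (14), and by (15) for the $k$th entry,
$$Q[c]G_{\cdot k}=Q'[c']\varphi+O_\prec(\eta\delta).\tag{17}$$
The main term is $O_\prec(\delta)$ by the linear case of Lemma 3. Similarly,
$$E(S-S_0)_{\cdot k}=E'\chi_S+O_\prec(\eta\delta).\tag{18}$$
For diagonal $E$, this follows from $|\chi_S|_\infty\prec\delta^2$. For $E=N$, use (13). The outer products and the $k$th row only involve inner products of $c'\chi_S$ with linear terms, and these are $O_\prec(\delta^2)$ by the computation before (15).

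The inner product of the main terms of (17) and (18) is $\chi_S^\top R'\varphi$, where $R'=E'Q'[c']$ satisfies $|R'|\prec1$. It has the form $T(x_k,x_k,x_k)-T_{12}(x_k)$ with $|T|\prec1$. The other two contractions have norm $O(\delta^2|\operatorname{dg}(R'\Xi^\top)|)\prec\delta^2$. So this inner product is $O_\prec(\delta^3)$.

Including the errors, multiplying by $c_k$ and summing over $k$, we obtain
$$\operatorname{tr}\big((S-S_0)EQ[c]G[c]\big)\prec\eta .$$
As $S_0$ has rank one, (d) now follows from (b).

For $B$, equations (12) and (17) give $B_k=b_k^2\,\phi^\top[c']S'[c']\phi+O_\prec(\eta\delta)$. This quadratic form is within $O_\prec(\delta^2)$ of its mean $\operatorname{tr}([c']S'[c']U')/n$. Removing the primes changes the trace by $O_\prec(1)$, because $|[c]S[c]-[c']S'[c']|\prec\delta$ and $|U-U'|\prec1$. The resulting trace is $O_\prec(1)$ by (15). Hence $|B|\prec\eta$.

For $K$, let $\Delta=[cJ_{\cdot k}]$ and $\Delta_1=[cW^\circ_{\cdot k}]$. Then
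$$K_{\cdot k}=\operatorname{dg}(J\Delta J\Delta J),\qquad \sum_{l}K_{lk}c_lW^\circ_{lk}=\operatorname{tr}(\Delta_1J\Delta J\Delta J).$$
Both diagonal matrices have operator norm $O_\prec(\delta)$. Each is within $O_\prec(\eta\delta)$ of $[c'\varphi]$ for some linear term $\varphi$. By (13), $J-J'$ has Euclidean norm $O_\prec(1)$ and nuclear norm $O_\prec(\eta/\delta)$. So passing to reference quantities changes the first expression by $O_\prec(\delta^2)$ and the second by $O_\prec(\eta\delta^2)$.

What remains is a vector valued quadratic and a scalar cubic. Their coefficient arrays are $t_{ijl}=c_i'c_j'J_{ij}'J_{il}'J_{jl}'$ and $c_l't_{ijl}$, and $|t|\prec1$. Every contraction has norm
$$O\big(\delta^2|\operatorname{dg}(J'[c'](J'\circ\Xi)[c']J')|\big)\prec\delta^2,$$
since $|J'\circ\Xi|\prec1$. By Lemma 3, the quadratic is $O_\prec(\delta^2)$ and the cubic is $O_\prec(\delta^3)$. Summing over $k$ completes the proof of (e). ∎

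## 5. Proof of Proposition 2

The left side of the claimed bound scales as $1/\tau$, so we take $\tau=1$. We write $\simeq$ for equality up to $O_\prec(\eta+\sqrt\delta)$.

Let $\zeta\sim N(0,I_p)$, with expectation $\mathbf E$. Bounds on functions of $\zeta$ are meant in $L^q$, for any fixed $q$. For a function $f$, let $\dot f=\zeta\cdot\nabla f$. For a differential form $\omega$ in $(\tau,h)$, let
$$\dot\omega=\omega(0,\zeta),\qquad\mathcal L\omega=\omega(1,m)+\tfrac12\mathbf E[\zeta\cdot\nabla\dot\omega].$$
Then $\mathcal L(df)=\mathcal Lf$ and $\mathcal L(f\omega)=f\mathcal L\omega+\frac12\mathbf E[\dot f\dot\omega]$.

### 5.1 The site parameters

The vector $\dot\rho=F\zeta$ has covariance $W$, and $\dot b=-S\dot\psi_2=-\widetilde S(c\dot\rho)$. By (8) and (14), $|\widetilde S|\prec1$, so $|\dot b|\prec1$. Therefore
$$\begin{gathered}\dot\beta=\dot\rho+O_\prec(1),\qquad\dot\psi_r=c^{(r+1)}\dot\rho+O_\prec(1),\qquad \dot c^{(r)}=c^{(r+1)}\dot\rho+O_\prec(1),\\ \dot J=J[\dot\psi_2]J+O_\prec(1).\end{gathered}\tag{19}$$
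The entries of these vectors, and $\|\dot J\|$, are $O_\prec(1)$. The errors are linear in $\zeta$, so
$$\mathbf E\,\dot\psi_r\dot\psi_s^\top=[c^{(r+1)}]W[c^{(s+1)}]+O_\prec(1).\tag{20}$$
Since $\dot S=2J\circ\dot J$ and $|J|_\infty\prec\delta$, we also have
$$\mathbf E\,\dot S\dot\psi_2=2\operatorname{dg}\big(J(J\circ\mathbf E\dot\psi_2\dot\psi_2^\top)J\big)+O_\prec(1)\prec1.\tag{21}$$

Apply $\mathcal L$ to the definitions of $\rho$ and $\psi_r$, and to the first two equations of (7). Write $u=\mathcal Lb-w$. Up to errors $O_\prec(1)$, we find
$$\mathcal L\rho=\tfrac12\mathbf E\dot F\zeta=\tfrac12J(cw),\qquad\mathcal L\psi_r=c^{(r+1)}\mathcal L\beta-\tfrac12c^{(r+2)}u,$$
$$\mathcal L\beta=-\tfrac12J(cu),\qquad u=-S\mathcal L\psi_2 .$$
Hence $(I-\frac12SM)u\prec1$, and (8) gives
$$|\mathcal Lb-w|+|\mathcal L\psi_r|\prec1\qquad(r=2,3,4).\tag{22}$$

### 5.2 The cubic term

When we differentiate $\Theta$ using (3) and (7), the terms in $v\,db$ cancel. This leaves
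$$d\Theta=2A^\top\psi_3+3B^\top\psi_2-3\operatorname{tr}(S\widetilde W)\,d\tau .$$
By Proposition 1(e) and (22), we get $|\nabla\Theta|\prec\eta$ and
$$\mathcal L\Theta\simeq-3\operatorname{tr}(S\widetilde W)+\mathbf E\big[\dot A^\top\dot\psi_3+\tfrac32\dot B^\top\dot\psi_2\big].$$

Put $J_1=(J[\dot\psi_2]J)^\circ=J[\dot\psi_2]J+[\dot b]$. The same cancellation gives
$$\dot A=3v\dot bA+J^{\circ3}\dot\psi_3+3(S\circ J_1)c,$$
$$\dot B=2v\dot bB+2\operatorname{dg}\big(J_1[c]S[c]J+J[\dot\psi_3]S[c]J+J[c](J\circ J_1)[c]J\big).$$
The terms containing $\dot b$ carry a factor $A$ or $B$, and so are negligible. The other terms contribute the expectation of
$$\dot\psi_3^\top J^{\circ3}\dot\psi_3+6\,\dot\psi_3^\top\big(J\circ(S[c]J)\big)\dot\psi_2+3\,\dot\psi_2^\top\big(J\circ(J[c]S[c]J)\big)\dot\psi_2+3\,\dot\psi_2^\top K\dot\psi_2 .$$
The four matrices here have Euclidean norm $O_\prec(\eta)$, so the error in (20) can be dropped. By (e), only the diagonal of $K$ matters, and it equals $\operatorname{dg}(SNS)$. Thus
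$$\mathcal L\Theta\simeq-3\operatorname{tr}(S\widetilde W)+\operatorname{tr}(S[e]Y[e])+6\operatorname{tr}(S[e]YN)+3\operatorname{tr}(SNYN)+3\operatorname{tr}(SHSN).$$
By (c) and (d),
$$\tfrac13\mathcal L\Theta\simeq-\operatorname{tr}(S\widetilde W)+\operatorname{tr}(\bar SM\bar YM)+\operatorname{tr}(\bar SH\bar SN).\tag{23}$$

Now put
$$\alpha=\gamma\,c^\top Wc,\qquad\alpha_1=\gamma\operatorname{tr}H+\operatorname{tr}(M\bar Y).$$
In (9), expand $\widetilde S=S+\frac12SMS+\frac14SM\widetilde SMS$. For the second term, write $M=[e]+N$ and $\widetilde W=H+[c]W^\circ[c]$, and use (c) and (d). Its contribution to $4\mathcal R$ is $\xi\alpha+\operatorname{tr}(\bar SH\bar S[e])$.

For the third term, (8) and (b) give $\|\widetilde S-\bar S/(1-\xi)\|\prec\sqrt\delta$. As $|S|\prec1$, we may replace the middle factor by this rank one matrix, and then the outer factors by $\bar S$. The contribution is $\xi^2\alpha/(1-\xi)$. Hence
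$$4\mathcal R\simeq\operatorname{tr}(S\widetilde W)+\frac{\xi\alpha}{1-\xi}+\operatorname{tr}(\bar SH\bar S[e]).$$

We have $\operatorname{tr}(\bar SH\bar SM)=2\xi\gamma\operatorname{tr}H$. Since $\bar Y$ is the sum of a row constant and a column constant matrix,
$$\operatorname{tr}(\bar SM\bar YM)=2\xi\operatorname{tr}(M\bar Y).\tag{24}$$
Adding (23) to the estimate of $4\mathcal R$ therefore gives
$$4\mathcal R+\tfrac13\mathcal L\Theta\simeq\frac{\xi\alpha}{1-\xi}+2\xi\alpha_1.\tag{25}$$

### 5.3 The parameter $\xi$

We have $n^2\gamma=\operatorname{tr}J^2$. By (7),
$$d(n^2\gamma)=2\operatorname{dg}(J^3)^\top\psi_2+4(S\mathbf 1)^\top(v\,db)-2(\mathbf 1^\top Y\mathbf 1)\,d\tau .$$
Apply $\mathcal L$, using (19) and (22). Up to $O_\prec(\sqrt n)$, the first term gives $\mathbf E\,\dot\psi_2^\top(2J\circ J^3+J^2\circ J^2)\dot\psi_2$. By (20) and (a), this equals $\sum_lH_{ll}(S\mathbf 1)_l^2+O_\prec(\sqrt n)$. The second term gives $4(S\mathbf 1)^\top(vw)+O_\prec(\sqrt n)$.

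Replace $S$ and $Y$ by $\bar S$ and $\bar Y$. The terms in $vw$ cancel, and we obtain
$$n\,\mathcal L\gamma\simeq n(\gamma^2\operatorname{tr}H-2\hat\gamma).\tag{26}$$

Next let $\mathsf m=\mathbf 1^\top M\mathbf 1$. By (3) and (7),
$$d\mathsf m=\mathbf 1^\top\psi_4+2(Jc)^\top\psi_3+\big((Jc)^2-Sc^2\big)^\top\psi_2-\big(4v(M\mathbf 1)+3c^2\big)^\top db-c^\top W^\circ c\,d\tau .$$
By (a), all the coefficient vectors and their derivatives along $\zeta$ have norm $O_\prec(\sqrt n)$. By (19),
$$\dot\psi_3+(Jc)\dot\psi_2=(M\mathbf 1)\dot\rho+O_\prec(1),\qquad\zeta\cdot\nabla(Jc)=J\big((M\mathbf 1)\dot\rho\big)+O_\prec(1).$$
The derivative of $Sc^2$ contributes $O_\prec(\sqrt n)$ to $\mathcal L\mathsf m$, by (21) and the identity $S\dot\psi_2=-\dot b$. Using (22), we get
$$\mathcal L\mathsf m=(M\mathbf 1)^\top Y(M\mathbf 1)-4(vw)^\top M\mathbf 1-2\operatorname{tr}H-c^\top Wc+O_\prec(\sqrt n).\tag{27}$$

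The same formulas show that $|\nabla\gamma|\prec n^{-3/2}$ and $|\nabla\mathsf m|\prec\sqrt n$. So $|\nabla\xi|\prec\delta$ and $2\mathcal L\xi\simeq\gamma\mathcal L\mathsf m+\mathsf m\mathcal L\gamma$. Note that $\operatorname{tr}(M\bar Y)=\hat\gamma\mathsf m+2\gamma(vw)^\top M\mathbf 1$. Then (24), (26) and (27) give
$$2\mathcal L\xi\simeq-\alpha-2(1-\xi)\alpha_1 .$$
Therefore
$$4\mathcal L\Phi(\xi)\simeq\frac{\xi}{1-\xi}\,2\mathcal L\xi\simeq-\frac{\xi\alpha}{1-\xi}-2\xi\alpha_1 .$$
This cancels (25), so $\mathcal R+\mathcal L\Gamma\simeq0$. The bounds on $\nabla\Theta$ and $\nabla\xi$ give $|\nabla\Gamma|\prec\eta$. ∎

## 6. Proof of Corollary 1

By Lemma 4, Proposition 1 holds at $(\tau,h)=(1,0)$ with $L=\log^2n$, with probability tending to one. The term $r=3$ of $\Gamma_{\rm pair}$ is $\Theta/12$. By (c), the term $r=4$ is
$$\tfrac1{48}\operatorname{tr}(S[e]S[e])=\tfrac1{16}\Big(\gamma\sum_ie_i\Big)^2+o(1).$$
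By (a), the other terms are $O_\prec(n^2\delta^5)=o(1)$. The first claim now follows from Theorem 1.

Suppose that $V_i(z)=|z|$. By symmetry and uniqueness of the fixed point, $a=0$. So $c=0$, $\Theta=0$ and $\xi=\frac\gamma2\sum_ie_i$.

The law $q_i\propto e^{-|z|-b_iz^2/2}$ is a nondegenerate scale mixture of centered Gaussians, because the Laplace law is one. Its fourth cumulant is thus positive. It is continuous in $b_i$, and $b_i\asymp1$, so $e_i=\Omega(1)$. As $\gamma\asymp1/n$, we get $\Omega(1)\le\xi<1$. Finally,
$$\log\frac Z{Z_{\rm EP}}=\sum_{r\ge2}\frac{\xi^r}{2r}+o(1),\qquad\Gamma_{\rm pair}=\frac{\xi^2}4+o(1).$$
The two quantities in the statement are therefore at least $\xi^2/4+o(1)$ and $\xi^3/6+o(1)$. ∎
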